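# ELIMINATION OF ARBITRARY UNKNOWN COMPONENTS FROM A MIXTURE WITH VARYING CONCENTRATIONS

Claude

*Autonomous unpublished manuscript*

UDC 519.21

**Abstract.** We consider a mixture on $[0,1]$ with known varying concentrations whose Gram matrix is uniformly nondegenerate. The density of one component has $L_2$-smoothness greater than $1/2$. The other components are arbitrary unknown probability measures. We transform the sample, with vanishing total variation error, into a Gaussian observation of this density that has a known covariance and no other unknown parameter. If the concentrations are bounded away from zero, the reduction is locally minimax for every decision problem with bounded loss, up to a factor arbitrarily close to one in the noise variance. Under the same condition we find the minimax $L_p$ rates in probability, $1\le p<\infty$, for Hölder densities of known smoothness $\beta>1/2$. With unrestricted other components, the classical rate is attainable if and only if $p\le 2+1/\beta$.

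*2020 Mathematics Subject Classification.* Primary 62B15; Secondary 62G07.

*Key words and phrases.* Mixture, varying concentrations, comparison of experiments, nuisance parameter, adaptive estimator.

## 1. Introduction

Data from several populations often come without labels, although the chance that an item belongs to each population is known. Such data form a sample from a mixture with varying concentrations: the observations $\xi_1,\dots,\xi_N$ are independent and

$$\mathsf P\{\xi_j\in A\}=w_j^1P_1(A)+\dots+w_j^MP_M(A). \tag{1}$$

The probability vectors $w_j=(w_j^1,\dots,w_j^M)^T$ are known and the distributions $P_m$ are not. We take $M\ge2$ fixed and observations in $[0,1]$. The object of interest is the density $f$ of $P_1$.

Pokhyl'ko [13] constructed an adaptive wavelet estimator of $f$ with the rates obtained in [3] for homogeneous samples. All $M$ densities are assumed there to lie in a Besov ball, and the last step of the construction replaces their unknown common bound $C_\infty$ by a statistic. This raises two questions. Must anything be assumed about the components that are of no interest? And what exactly does it cost not to know them, in an arbitrary statistical problem concerning $f$? We answer these questions for $f$ of smoothness greater than $1/2$ and a uniformly nondegenerate Gram matrix.

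In Section 2 we transform the sample into a Gaussian experiment whose only unknown parameter is $f$. The error is uniform over all $P_2,\dots,P_M$, including unbounded, singular, and discrete ones. In Section 3 we show that, for concentrations bounded away from zero, the noise level of this experiment cannot be improved. The result is local in $f$ and holds for every bounded loss. In Section 4 we apply the reduction to estimation of Hölder densities in the integral metric. An example is given in Section 5.

Weighted estimators for model (1) are studied in [10], [12], [13], and smoothed likelihood estimators in [16]. The semiparametric efficiency bound for distribution functions is found in [9]; it involves the same information matrix as our results. Minimax $L_2$ rates for grouped data with unknown concentrations and smooth components are obtained in [4].

The closest results on comparison of experiments are the equivalence theorems for homogeneous samples and white noise [11], [1], [14]. Those theorems fail at smoothness $1/2$ (see [2]). They require a smooth density of the *observations*, whereas in our case the observations need not have a density at all. We therefore work on intervals containing about $\ln^2N$ points, where the usual normal approximation is too inaccurate. Lemma 2.1 gives an exponentially small error at the cost of an arbitrarily small relative change of the variance. Its general method, which is to find an exact signed kernel and remove the negative part, is taken from [8]. Poissonization and interpolation by Brownian bridges are standard in this subject.

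A *randomization* is a Markov kernel that does not depend on the unknown distributions. Its *error* is measured in total variation. We write $|I|$ for the length of an interval, $|y|$ for the sum of the coordinates of $y\in\mathbb R_+^M$, and $\|\cdot\|$ for the Euclidean or operator norm. Also $\mathbf 1=(1,\dots,1)^T$ and $e_1=(1,0,\dots,0)^T$. In the matrix order $\preceq$, a number stands for that multiple of the identity. The positive constants $C,c,N_0$ depend only on the fixed parameters $M,\lambda,\eta,\varepsilon,s,L,\beta,p$ introduced below, and $N\ge N_0$ throughout.

## 2. Reduction to a Gaussian experiment: arbitrary components

We assume throughout that

$$\Gamma=\frac1N\sum_{j=1}^N w_jw_j^T\succeq\lambda>0. \tag{2}$$

For fixed $M$ this is equivalent to the boundedness of the weights required in [13, Theorem 4.2]. For $y\in\mathbb R_+^M$ define a symmetric matrix $\Sigma(y)$ by

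$$b^T\Sigma(y)b=\min\Big\{\frac1N\sum_j a_j^2\langle w_j,y\rangle:\ \frac1N\sum_j a_jw_j=b\Big\},\qquad b\in\mathbb R^M.$$

If all $\langle w_j,y\rangle$ are positive, then $\Sigma(y)^{-1}=N^{-1}\sum_j w_jw_j^T/\langle w_j,y\rangle$. The definition shows that $\Sigma$ is homogeneous of degree one, is nondecreasing in each $\langle w_j,y\rangle$, and satisfies

$$\Sigma(y)+\Sigma(y')\preceq\Sigma(y+y'),\qquad \Sigma(\mathbf 1)=\Gamma^{-1},\qquad \Sigma(y)\preceq |y|/\lambda. \tag{3}$$

For $1/2<s\le1$, let $\mathcal N(s,L)$ be the class of densities on $[0,1]$ such that

$$\int_0^{1-u}(f(x+u)-f(x))^2dx\le L^2u^{2s},\qquad 0<u<1.$$

The densities in any ball of $B^{s'}_{pq}$ with $s'>\max(1/p,1/2)$ belong to such a class. Put

$$h=\frac{\ln^2N}{N},\qquad H=\frac{\ln^4N}{N},\qquad \Delta_N=N^{1/2-s}\ln^5N,\qquad \mathbf P(I)=(P_1(I),\dots,P_M(I))^T.$$

All partitions of $[0,1]$ below are finite and consist of intervals, called *cells*. A cell may be a single point. A *histogram* is a matrix-valued measure $S=\sum_JS_JU_J$, where $U_J$ is the uniform distribution on the cell $J$ and the $M\times M$ matrices $S_J$ are positive definite.

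Given $S$, let $Z$ be a centered $\mathbb R^M$-valued Gaussian process with independent increments $Z(I)$ of covariance $S(I)$. The experiment $\mathcal G(S)$ consists in observing

$$Y(I)=\int_If\,dx+N^{-1/2}Z_1(I)\quad\text{for all intervals }I,\qquad\text{and the vector }Z([0,1]). \tag{4}$$

The law of this observation is denoted by $\mathcal G_f(S)$. The process $Y$ is the signal $f$ in heteroscedastic white noise. The additional vector retains the information that every $P_m$ has mass one.

**Theorem 2.1.** *Let (2) hold and $0<\varepsilon<1$. There is a randomization, depending only on the concentrations, $\lambda$, and $\varepsilon$, with the following property. For all $f\in\mathcal N(s,L)$ and all probability measures $P_2,\dots,P_M$ on $[0,1]$, it transforms the sample, with error at most $C\Delta_N$, into a pair $(S^*,\mathbf Y^*)$ such that:*

(i) *$S^*$ is a random histogram, and the conditional law of $\mathbf Y^*$ given $S^*$ is $\mathcal G_f(S^*)$;*

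(ii) *for every interval $I$,*

$$S^*(I)\preceq\Sigma\big(\mathbf P(I)+r(I)\mathbf 1\big),\qquad r(I)=\varepsilon|\mathbf P(I)|+Ch\,(1+|I|/H). \tag{5}$$

**Corollary 2.1.** *Let (2) hold, $0<\varepsilon<1$, and $f\in\mathcal N(s,L)$. Suppose that all components have densities bounded by an unknown number $C_\infty$. Then the sample can be transformed, with error at most $C\Delta_N$, into a random number $\sigma$ and a process*

$$dY=f\,dx+\sigma N^{-1/2}dB,\qquad 1\le\sigma^2\le(1+\varepsilon)C_\infty(\Gamma^{-1})_{11},$$

*where $B$ is a Wiener process independent of $\sigma$.*

*Remark 2.1.* Thus every estimator, test, or confidence band for white noise of known level applies to such a mixture. Its risk under a loss with values in $[0,1]$ changes by at most $C\Delta_N$. No smoothness of the other components is needed, and neither $C$ nor $N_0$ depends on $C_\infty$.

We need several auxiliary results. Let $\mathrm{He}_k$ be the Hermite polynomials, so that $\sum_k\mathrm{He}_k(u)z^k/k!=e^{uz-z^2/2}$.

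**Proposition 2.1.** *We have $|\mathrm{He}_k(u)|\le\sqrt{k!}\,e^{u^2/4}$ for all real $u$, and $\mathrm{He}_k(u)>0$ for $u\ge2\sqrt k$.*

The first inequality is proved in [6]. The second holds because the zeros of $\mathrm{He}_k$ are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{k-1}$.

**Lemma 2.1.** *For $t\ge1$ there are two randomizations, depending only on $t$, with the following property for each $\varepsilon\in(0,1)$.*

(a) *The first transforms $\mathrm{Poisson}(\mu)$ into $\mathrm N(\mu,t)$ whenever $0\le\mu\le(1-\varepsilon)t$.*

(b) *The second transforms $\mathrm N(\mu,t)$ into $\mathrm{Poisson}(\mu)$ whenever $\mu\ge(1+\varepsilon)t$.*

*Both errors are at most $Ce^{-ct}$, where $C$ and $c$ depend only on $\varepsilon$.*

*Proof.* By a linear change of variable, replace $\mathrm N(\mu,t)$ by $\mathrm N(b,1)$, where $b=(\mu-t)/\sqrt t$. Let $\pi_\mu(k)$ be the Poisson probabilities and $\varphi$ the standard normal density. Put

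$$D(k,x)=t^{-k/2}\,\mathrm{He}_k(x+2\sqrt t)\,e^{-x\sqrt t-t/2}.$$

The generating function and the identity $\int\mathrm{He}_k(u)\varphi(u-a)\,du=a^k$ give

$$\sum_k\pi_\mu(k)D(k,x)\varphi(x)=\varphi(x-b),\qquad \int\varphi(x-b)D(k,x)\pi_t(k)\,dx=\pi_\mu(k).$$

Thus the signed kernels $D(k,x)\varphi(x)\,dx$ and $D(k,x)\pi_t(k)$ perform the two transformations exactly. Taking $\mu=t$ shows that both have total mass one. We use their normalized positive parts. The error is then at most the expected mass of the negative part.

Proposition 2.1 implies

$$D^-(k,x)\le\pi_t(k)^{-1/2}e^{x^2/4}\,\mathbb 1\{x<2(\sqrt k-\sqrt t)\}. \tag{6}$$

By Stirling's formula,

$$\pi_t(k)^{1/2}=\theta_k\exp\big\{-t\psi(\sqrt{k/t})-(\sqrt k-\sqrt t)^2\big\},\qquad c(1+k)^{-1/4}\le\theta_k\le1, \tag{7}$$

where $\psi(r)=r^2\ln r+(1-r^2)/2-(1-r)^2$. We have $\psi(1)=0$, and $\psi$ is strictly increasing because $\psi'(r)=2(r\ln r-r+1)$. The Cauchy–Schwarz inequality with weights $1+(k-t)^2$ gives $\sum_k\pi_t(k)^{1/2}\le C\sqrt t$.

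(a) By (6), the error is at most

$$C\sum_k\pi_\mu(k)\,\pi_t(k)^{-1/2}\exp\{-(\sqrt t-\sqrt k)_+^2\}.$$

By (7), the terms with $k\le(1-\varepsilon/4)t$ contribute at most $Ct^{1/4}\exp\{t\psi(\sqrt{1-\varepsilon/4})\}$. For larger $k$, put $u=\mu/t\le1-\varepsilon$. Then

$$\ln\frac{\pi_\mu(k)}{\pi_t(k)}\le t\big(1-u+(1-\varepsilon/4)\ln u\big)\le-\varepsilon^2t/8,$$

since the middle expression increases in $u$ on this range. These terms contribute at most $C\sqrt t\,e^{-\varepsilon^2t/8}$.

(b) Now $b\ge\varepsilon\sqrt t$, and the error is at most

$$\int\varphi(x-b)\,e^{x^2/4}\sum_{k:\ \sqrt k>\sqrt t+x/2}\pi_t(k)^{1/2}\,dx.$$

Since $\varphi(x-b)e^{x^2/4}\le\exp\{b^2/2-(x-2b)^2/4\}$, the region $x<b/2$ contributes at most $C\sqrt t\,e^{-b^2/16}$. If $x\ge b/2$, then $\sqrt{k/t}>1+\varepsilon/4$ throughout the sum, so its terms decrease geometrically. By (7) the sum is at most $C\exp\{-t\psi(1+\varepsilon/4)-x^2/4\}$. This region therefore contributes at most $Ce^{-ct}$. $\square$

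The next lemma rounds the concentrations without introducing a bias.

**Lemma 2.2.** *Fix $0<\tau<1/10$, on which the constants may now depend. There are $G\le C$ disjoint groups of indices, of sizes $N_g\ge cN$, with $\sum_gN_g\ge(1-2\tau)N$, and probability vectors $\alpha_g$ with $\|\alpha_g-w_j\|\le\tau$ for $j$ in group $g$, such that the following holds. With error at most $e^{-cN}$, the sample can be transformed into $G$ independent homogeneous samples of sizes $N_g$ from the distributions $Q_g=\sum_m\alpha_g^mP_m$.*

*Proof.* Set aside a set $R$ of $n=\lfloor\tau N\rfloor$ indices such that $n^{-1}\sum_{i\in R}w_iw_i^T\succeq\lambda/2$. Such a set exists, since for a random $R$ the mean squared Frobenius distance of this matrix from $\Gamma$ is at most $1/n$. Let $\bar w=n^{-1}\sum_{i\in R}w_i$.

Suppose that $R'\subset R$ omits at most $\lambda n/8$ indices. Let $z$ have coordinate sum one and satisfy $\|z-\bar w\|\le\lambda/8$. Put

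$$\Gamma'=\frac1n\sum_{i\in R'}w_iw_i^T\succeq\frac{3\lambda}8,\qquad b=z-\frac1n\sum_{i\in R'}w_i,\qquad \pi_i=\frac{1+w_i^T\Gamma'^{-1}b}{n}.$$

Then $\|b\|\le\lambda/4$, so $\pi_i>0$. Also $\sum_{R'}\pi_iw_i=z$, and hence $\sum_{R'}\pi_i=1$. Choosing $i\in R'$ with probability $\pi_i$ gives an observation with law $\sum_mz^mP_m$. We can repeat this $\lfloor\lambda n/8\rfloor$ times, with any prescribed such vectors $z$, letting $R'$ be the set of unused indices. The results are independent, because each has its prescribed law conditionally on all previous indices and values.

Put $\theta=\lambda\tau/32$. Split the simplex into boundedly many sets of diameter at most $\theta\lambda/8$, and choose a point $\omega_g$ in each. Group the indices $j\notin R$ by the set containing $w_j$, and put $\alpha_g=(1-\theta)\omega_g+\theta\bar w$. For $j$ in group $g$,

$$\|\alpha_g-w_j\|\le\tau,\qquad \alpha_g=(1-\theta)w_j+\theta z_j\quad\text{with }\|z_j-\bar w\|\le\lambda/8.$$

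Independently with probability $\theta$, replace $\xi_j$ by an observation drawn from $R$ with $z=z_j$. More than $\lambda n/8$ replacements are needed with probability at most $e^{-cN}$. Finally, discard the groups with fewer than $\tau N/G$ members. $\square$

**Lemma 2.3.** *Let $f\in\mathcal N(s,L)$, and let $S$ be a histogram with $|J|\le H$ and $S_J\succeq ch$ for all cells. Let $\bar f$ be obtained by averaging $f$ over each cell.*

(a) *We have $\|f-\bar f\|_2\le LH^s$.*

(b) *The totals $\big((Y(J))_J,\,Z([0,1])\big)$ can be transformed into $\mathcal G_f(S)$ with error at most $C\Delta_N$.*

(c) *If $S'$ is a histogram with $S'(J)\preceq S_J$ for all cells $J$ of $S$, then $\mathcal G_f(S')$ can be transformed into $\mathcal G_f(S)$ with error at most $C\Delta_N$.*

*Statements (b) and (c) also hold for the process $Y$ alone, with the matrices replaced by their $(1,1)$ entries.*

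*Proof.* (a) We have

$$\|f-\bar f\|_2^2=\sum_{|J|>0}\frac1{2|J|}\iint_{J^2}(f(x)-f(x'))^2dx\,dx'\le\int_0^Hu^{-1}L^2u^{2s}du\le L^2H^{2s}.$$

(b) Interpolating the totals by independent Brownian bridges gives exactly $\mathcal G_{\bar f}(S)$. Observation (4) is a function of the vector process $e_1\int_I f\,dx+N^{-1/2}Z(I)$. Hence the Kullback divergence between $\mathcal G_f(S)$ and $\mathcal G_{\bar f}(S)$ is at most $CN(H/h)\|f-\bar f\|_2^2\le C\Delta_N^2$. Apply Pinsker's inequality.

(c) Generate independent vectors $\zeta_J\sim\mathrm N(0,S_J-S'(J))$. Add $N^{-1/2}(\zeta_J)_1$ to $Y(J)$, add $\sum_J\zeta_J$ to $Z([0,1])$, and use (b). The scalar case is identical. $\square$

*Proof of Theorem 2.1.* Put $\varepsilon'=\varepsilon/12$ and $\tau=\lambda\varepsilon'^2/24$, and apply Lemma 2.2.

*Step 1. Poissonization.* Take independent Poisson numbers of observations from each group. With error $Ce^{-cN}$ this gives independent Poisson processes: a pilot process $\Pi_g$ of intensity $\tau N_gQ_g$, and a main process of intensity $n_gQ_g$, where $n_g=(1-2\tau)N_g$. From now on we treat these laws as exact.

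Put $\hat Q_g=\Pi_g/(\tau N_g)$, and let $\mathcal A$ be the event that

$$|\hat Q_g(I)-Q_g(I)|\le\tau(Q_g(I)+h)\quad\text{for all }g\text{ and all intervals }I. \tag{8}$$

Its complement has probability at most $CN^2e^{-c\ln^2N}$. Indeed, the quantile transformation reduces the claim to uniform $Q_g$. Bernstein's inequality gives (8), with $\tau/2$ in place of $\tau$, for the $O(N^2)$ intervals with end points in a grid of mesh $\tau h/8$. Approximation from inside and outside then gives (8) for all intervals.

For any positive numbers $d_j$, Lemma 2.2 implies

$$\Big\|\frac{1-2\tau}N\sum_g\sum_{j\in\text{group }g}\frac{\alpha_g\alpha_g^T}{d_j}-\frac1N\sum_{j=1}^N\frac{w_jw_j^T}{d_j}\Big\|\le\frac{6\tau}{\min_jd_j}. \tag{9}$$

In particular, $N^{-1}\sum_gn_g\alpha_g\alpha_g^T\succeq\lambda/2$. Its diagonal shows that $N^{-1}\sum_gN_g\alpha_g^m\ge\lambda/2$ for every $m$.

*Step 2. The partition.* Put

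$$\nu(I)=h|I|/H+N^{-1}\sum_gN_g\hat Q_g(I).$$

Take as cut points $0$, $1$, and the points $\inf\{x:\nu([0,x])\ge ih\}$ for $1\le i\le\nu([0,1])/h$. The cells are the cut points themselves and the open intervals between them.

Every open cell has $\nu(J)\le h$. Hence $|J|\le H$ and, on $\mathcal A$, also $|\mathbf P(J)|\le4h/\lambda$. An interval $I$ meets at most $2\nu(I)/h+7$ cells. All of them, except at most two open cells, are contained in $I$. With $m_J=|\mathbf P(J)|+h$, it follows that on $\mathcal A$

$$\sum_{J\cap I\ne\varnothing}\mathbf P(J)\le\mathbf P(I)+Ch\mathbf 1,\qquad \sum_{J\cap I\ne\varnothing}m_J\le4|\mathbf P(I)|+Ch(1+|I|/H). \tag{10}$$

*Step 3. Passage to normal variables.* Condition on pilot processes satisfying $\mathcal A$, and put

$$u_{gJ}=(\hat Q_g(J)+\tau h)/(1-\tau)^2.$$

By (8), for $j$ in group $g$,

$$Q_g(J)\le(1-\tau)u_{gJ},\qquad \tau h\le u_{gJ}\le\langle w_j,\mathbf P(J)\rangle+5\tau m_J. \tag{11}$$

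Apply Lemma 2.1(a), with $t=n_gu_{gJ}\ge c\ln^2N$, to the number of points of each main process in each cell, and divide the result by $n_g$. There are at most $CN$ pairs $(g,J)$. With total error $CNe^{-c\ln^2N}$ we obtain independent variables

$$\zeta_{gJ}\sim\mathrm N\big(\langle\alpha_g,\mathbf P(J)\rangle,\ u_{gJ}/n_g\big).$$

Weighted least squares within each cell gives independent vectors

$$T_J\sim\mathrm N\big(\mathbf P(J),\hat S_J/N\big),\qquad \hat S_J=\Big(\frac1N\sum_g\frac{n_g\alpha_g\alpha_g^T}{u_{gJ}}\Big)^{-1}\succeq\tau h.$$

Put $\hat S=\sum_J\hat S_JU_J$. Since $\sum_J\mathbf P(J)=\mathbf 1$, the statistics $(T_J)_1$ and $\sqrt N(\sum_JT_J-\mathbf 1)$ are distributed as the totals of $\mathcal G_f(\hat S)$. Apply Lemma 2.3(b) to them, and output the result together with $\hat S$. The errors add up to at most $C\Delta_N$. This proves (i), with $S^*$ distributed as $\hat S$ given $\mathcal A$.

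*Step 4. The covariance.* Fix a cell, and put $z=\mathbf P(J)+\varepsilon'm_J\mathbf 1$ and $d_j=\langle w_j,z\rangle$. Then $\varepsilon'm_J\le d_j\le2m_J$, so $\Sigma(z)^{-1}\succeq\lambda/(2m_J)$. By (11), $u_{gJ}\le d_j$ for $j$ in group $g$. Hence (9) gives

$$\hat S_J^{-1}\succeq\Sigma(z)^{-1}-\frac{6\tau}{\varepsilon'm_J}\succeq(1-\varepsilon'/2)\,\Sigma(z)^{-1}.$$

Therefore

$$\hat S_J\preceq(1+\varepsilon')\Sigma(z)\preceq\Sigma(\mathbf P(J)+3\varepsilon'm_J\mathbf 1).$$

Sum over the cells meeting $I$, and use (3) and (10) to obtain (5). $\square$

*Proof of Corollary 2.1.* Apply Theorem 2.1 with $\varepsilon/(2M)$. Divide $[0,1]$ into equal cells of length between $H/2$ and $H$. Since $C_\infty\ge1$, (3) and (5) give

$$S^*_{11}(J)\le(1+\varepsilon)C_\infty(\Gamma^{-1})_{11}|J|.$$

Put $\sigma^2=\max\{1,\max_JS^*_{11}(J)/|J|\}$, and note that $(\Gamma^{-1})_{11}\ge1$. The scalar form of Lemma 2.3(c) completes the proof. $\square$

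## 3. Optimality of the reduction: an adaptive decision rule

In this section we also assume that

$$w_j^m\ge\eta>0\quad\text{for all }j,m. \tag{12}$$

Then $\langle w_j,y\rangle\ge\eta|y|$, and so, for $\kappa\ge0$,

$$\eta|y|\preceq\Sigma(y)\preceq|y|/\lambda,\qquad \Sigma(y+\kappa|y|\mathbf 1)\preceq(1+\kappa/\eta)\Sigma(y). \tag{13}$$

A *profile* $y$ is a partition together with vectors $y_J\in\mathbb R_+^M$ such that

$$\sum_Jy_J=\mathbf 1,\qquad |J|\le H,\qquad |y_J|\ge h\ln N.$$

Put $S^y=\sum_J\Sigma(y_J)U_J$. Let $\mathcal U(y,\delta)$ consist of all collections $(P_2,\dots,P_M)$ such that

$$P_m(J)\le y_J^m+\delta|y_J|\quad\text{for all cells }J\text{ and all }m\ge2.$$

Nothing is assumed about the measures inside the cells.

A *decision problem* consists of a set $\mathcal F\subset\mathcal N(s,L)$, a standard Borel space of decisions, and a loss $\ell(f,d)\in[0,1]$ that is measurable in $d$. All of these may depend on $N$. Let $R(S)$ be the minimax risk over $\mathcal F$ in the experiment $\mathcal G(S)$. Decision rules may be randomized.

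**Theorem 3.1.** *Let (2) and (12) hold, and let $0<\varepsilon<1$. There is $\delta_0=\delta_0(M,\lambda,\eta,\varepsilon)>0$ such that every decision problem has a rule $\hat d$, based on the sample, with the following property. Let $y$ be any profile and $0<\delta\le\delta_0$, and suppose that*

$$\Big|\int_Jf\,dx-y_J^1\Big|\le\delta^2|y_J|\quad\text{for all }f\in\mathcal F\text{ and all cells }J. \tag{14}$$

*Then*

$$R\big((1-\varepsilon)S^y\big)-C\Delta_N\le\inf_d\sup\mathsf E\,\ell(f,d)\le\sup\mathsf E\,\ell(f,\hat d)\le R\big((1+\varepsilon)S^y\big)+C\Delta_N.$$

*The suprema are over $f\in\mathcal F$ and $(P_2,\dots,P_M)\in\mathcal U(y,\delta)$, and the infimum is over all rules based on the sample.*

*Remark 3.1.* The rules in the infimum may use the profile, which describes the other components almost at the resolution of the sample. The rule $\hat d$ does not use it.

*Remark 3.2.* Every choice of the other components is covered. Given $f_0,P_2,\dots,P_M$, take any partition into $k\le C/H$ cells of length at most $H$. Put $\gamma=kh\ln N=O(1/\ln N)$ and

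$$y_J^1=\int_Jf_0\,dx,\qquad y_J^m=(1-\gamma)P_m(J)+\gamma/k\quad(m\ge2).$$

This is a profile, and $(P_2,\dots,P_M)\in\mathcal U(y,2\gamma)$. Condition (14) holds if $|f-f_0|\le\delta^2f_0$ for all $f\in\mathcal F$.

*Proof of Theorem 3.1. The upper bound.* Apply Theorem 2.1 with $\varepsilon\eta/4$ in place of $\varepsilon$. Then apply a rule that is minimax, up to $C\Delta_N$, for the Gaussian experiment with the histogram obtained. This defines $\hat d$.

The choice can be made measurably. The histograms constructed in Section 2 satisfy the assumptions of Lemma 2.3, so it suffices to use the totals. Their law is continuous in total variation with respect to the end points and the matrices. This continuity is uniform in $f$, since $\mathcal N(s,L)$ is bounded in $L_2$. We may therefore round the end points and the matrices to rational values, after which only countably many rules are needed.

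Take $\delta_0\le\min(1/M,\varepsilon\eta/4)$. For a cell $J$ of the profile,

$$\mathbf P(J)\le y_J+\delta|y_J|\mathbf 1,\qquad r(J)\le(\varepsilon\eta/2+C/\ln N)|y_J|.$$

By (5) and (13), $S^*(J)\preceq(1+\varepsilon)\Sigma(y_J)$. Lemma 2.3(c) gives $R(S^*)\le R((1+\varepsilon)S^y)+C\Delta_N$ for every value of $S^*$. The upper bound follows.

*The lower bound.* For each $f\in\mathcal F$ we choose other components in $\mathcal U(y,\delta)$. We then generate the corresponding sample from $\mathcal G_f((1-\varepsilon)S^y)$ by a single randomization, with error $C\Delta_N$. This suffices, since every rule for the sample then yields a rule for the Gaussian experiment.

*Step 1. Least favorable components.* Write $S_J=\Sigma(y_J)$, and put

$$b_J=\int_Jf\,dx-y_J^1,\qquad v_J=\frac{S_Je_1}{(S_J)_{11}},\qquad S_J^\perp=S_J-\frac{S_Je_1e_1^TS_J}{(S_J)_{11}}.$$

The first row and column of $S_J^\perp$ vanish. Its remaining block is a Schur complement, so by (13) it lies between $\eta|y_J|$ and $|y_J|/\lambda$. Also $\|v_J\|\le1/(\eta\lambda)$, $\sum_Jb_J=0$, and $\sum_J|y_J|=M$. Hence there is a unique $a\perp e_1$ for which the vectors

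$$x_J=b_Jv_J+S_J^\perp a$$

have sum zero. By (14), $\|a\|\le C_1\delta^2$ and $\|x_J\|\le C_1\delta^2|y_J|$, where $C_1$ depends only on $M,\lambda,\eta$. Moreover,

$$x_J^1=b_J,\qquad S_J^{-1}x_J=\phi_Je_1+a\quad\text{for some numbers }\phi_J. \tag{15}$$

Put $\tilde y_J^1=y_J^1$. For $m\ge2$ put

$$\tilde y_J^m=(1-\delta/2)y_J^m+\frac{\delta|y_J|}{2M},\qquad P_m=\sum_J(\tilde y_J^m+x_J^m)U_J.$$

If $\delta_0\le1/(2MC_1)$, these are probability measures, and each coordinate of $\mathbf P(J)=\tilde y_J+x_J$ differs from that of $y_J$ by at most $\delta|y_J|$. In particular, $(P_2,\dots,P_M)\in\mathcal U(y,\delta)$.

*Step 2. Recovery of the Gaussian vectors.* Consider independent vectors

$$T_J\sim\mathrm N\big(\tilde y_J+x_J,\ (1-\varepsilon)S_J/N\big).$$

The vectors $\tilde y_J$ do not depend on $f$. By (15), the likelihood ratio with respect to the means $\tilde y_J$ depends on the data only through $((T_J)_1)_J$ and $\sum_JT_J$. This statistic is therefore sufficient for $f$. It has the same law as

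$$\big((Y(J))_J,\ \mathbf 1+N^{-1/2}Z([0,1])\big)$$

under $\mathcal G_f((1-\varepsilon)S^y)$. Thus we can generate all the $T_J$ exactly.

*Step 3. Poisson processes.* Triangulate the simplex with mesh $\tau\le\eta/2$. Write $w_j=\sum_g\pi_{jg}\alpha_g$ as a convex combination of vertices at distance at most $\tau$ from $w_j$. Keep only the $G$ vertices that are used; their coordinates are at least $\eta/2$. Put

$$n_g=\sum_j\pi_{jg}+\frac{\tau N}G,\qquad B_J=\frac1N\sum_g\frac{n_g\alpha_g\alpha_g^T}{\langle\alpha_g,y_J\rangle}.$$

On probability vectors with coordinates at least $\eta/2$, the map $\alpha\mapsto|y_J|\alpha\alpha^T/\langle\alpha,y_J\rangle$ is bounded and Lipschitz, with constants depending only on $\eta$. Hence $\|B_J-S_J^{-1}\|\le C_2\tau/|y_J|$ with $C_2=C_2(\eta)$. Since $S_J^{-1}\succeq\lambda/|y_J|$, we can fix $\tau=\tau(\lambda,\eta,\varepsilon)$ so that $B_J$ is invertible and

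$$(1-\varepsilon/2)B_J^{-1}\succeq(1-\varepsilon)S_J.$$

Consider independent variables $\zeta_{gJ}\sim\mathrm N(\mu_{gJ},t_{gJ})$, where

$$\mu_{gJ}=n_g\langle\alpha_g,\mathbf P(J)\rangle,\qquad t_{gJ}=(1-\varepsilon/2)\,n_g\langle\alpha_g,y_J\rangle.$$

In this linear model the weighted least squares estimator of $\mathbf P(J)$ is sufficient and has covariance $(1-\varepsilon/2)B_J^{-1}/N$. We can generate it by adding independent noise to $T_J$. By sufficiency we can then generate the $\zeta_{gJ}$.

We have $t_{gJ}\ge c\ln^3N$. If $\delta_0\le\varepsilon\eta/8$, then

$$\mu_{gJ}\ge(1-2\delta/\eta)\,n_g\langle\alpha_g,y_J\rangle\ge(1+\varepsilon/4)\,t_{gJ}.$$

Lemma 2.1(b) transforms the $\zeta_{gJ}$ into independent $\mathrm{Poisson}(\mu_{gJ})$ counts, with total error at most $CNe^{-c\ln^3N}$. Place these numbers of points uniformly in the cells. We obtain independent Poisson processes with intensities

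$$n_g\Big(\alpha_g^1\bar f\,dx+\sum_{m\ge2}\alpha_g^mP_m\Big).$$

*Step 4. The sample.* Put the points of each process in random order. For each $j$, choose $g$ with probability $\pi_{jg}$ and take the next unused point of process $g$. The expected size of each process exceeds the expected demand by $\tau N/G$, so the points run out with probability at most $Ce^{-cN}$.

Up to this error we have generated sample (1) with $\bar f$ in place of $f$. On every cell of positive length, the density of each generated observation is at least $c|y_J|/|J|\ge c/\ln N$. By Lemma 2.3(a), the Kullback divergence of the required sample from the generated one is at most

$$CN\ln N\,\|f-\bar f\|_2^2\le C\Delta_N^2.$$

Pinsker's inequality completes the proof. $\square$

## 4. An estimator of the density: the behavior in the integral metric

Let $\beta>1/2$, $1\le p<\infty$, and $k=\lceil\beta\rceil-1$. Let $\mathcal H(\beta,L)$ consist of the densities on $[0,1]$ satisfying

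$$|f^{(k)}(x)-f^{(k)}(x')|\le L|x-x'|^{\beta-k}.$$

These densities are uniformly bounded and belong to $\mathcal N(s,L')$ for $s=\min(\beta,1)$ and some $L'=L'(\beta,L)$.

For a histogram $S$, let $v$ be the density of the absolutely continuous part of $S_{11}$. For a dyadic interval $I$, put

$$\kappa(I)=\sup\Big\{\sup_I|q|:\ q\text{ is a polynomial},\ \deg q\le k,\ N\int_I\frac{q^2}{v}\,dx\le1\Big\}.$$

Taking a constant $q$ shows that $\kappa(I)\ge(N\int_I dx/v)^{-1/2}$. Hence all sufficiently short dyadic intervals satisfy $\kappa(I)\ge|I|^\beta$, and the maximal ones with this property form a finite partition $\mathcal D$. Define

$$\rho(S)=\Big(\sum_{I\in\mathcal D}|I|^{\beta p+1}\Big)^{1/p},\qquad r_N=\begin{cases}N^{-\beta/(2\beta+1)},&p\le2+1/\beta,\\[2pt] N^{-(\beta+1/p)/(2\beta+2)},&p>2+1/\beta.\end{cases}$$

Let $\delta$ be the number $\delta_0$ of Theorem 3.1 for $\varepsilon=1/2$.

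**Theorem 4.1.** *Let (2) and (12) hold. There is a randomized estimator $\hat f$, depending only on the concentrations, $\lambda$, and $\beta$, such that for every profile with $y_J^1=|J|$ and every $u>0$,*

$$\sup\mathsf P\{\|\hat f-f\|_p>u\rho(S^y)\}\le C(u^{-p}+\Delta_N),$$

$$\inf_{\tilde f}\sup\mathsf P\{\|\tilde f-f\|_p\ge c\rho(S^y)\}\ge1/8.$$

*The suprema are over $f\in\mathcal H(\beta,L)$ and $(P_2,\dots,P_M)\in\mathcal U(y,\delta)$, and the infimum is over all estimators.*

**Theorem 4.2.** *Under (2) and (12), both inequalities hold with $r_N$ in place of $\rho(S^y)$ when the suprema are over $f\in\mathcal H(\beta,L)$ and all probability measures $P_2,\dots,P_M$. The upper bound needs only (2).*

*Remark 4.1.* Thus, under (12), some restriction on the other components is necessary for the classical rate exactly when $p>2+1/\beta$. The same critical exponent occurs for homogeneous samples on the whole line [7], where the slower rate appears below it. Local polynomial estimation with a resolution adapted to inhomogeneous information is familiar from regression; see [5].

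**Lemma 4.1.** *Let $S$ be a histogram with $S_{11}([0,1])\le C$.*

(a) *We have $\rho(S)\le Cr_N$.*

(b) *For each fixed $K>0$ there is an estimator based on the process $Y$ of $\mathcal G(KS)$, not depending on $p$ or $L$, such that $\mathsf E\|\hat f-f\|_p^p\le C_K\rho(S)^p$ on $\mathcal H(\beta,L)$.*

(c) *There is a finite set $\mathcal F\subset\mathcal H(\beta,L)$, whose members satisfy $\|f-1\|_\infty\le CN^{-\beta/(2\beta+2)}$, such that every estimator based on the process $Y$ of $\mathcal G(S)$ obeys*

$$\max_{f\in\mathcal F}\mathsf P\{\|\tilde f-f\|_p\ge c\rho(S)\}\ge1/7.$$

*If $S=S^y$ and (12) holds, the same is true for estimators based on the whole observation in $\mathcal G(S/2)$.*

*Proof.* (a) Polynomials of degree at most $k$ satisfy $\sup_I|q|\le C|I|^{-1}\int_I|q|\,dx$. By the Cauchy–Schwarz inequality, $\kappa(I)^2\le C\int_Iv\,dx/(N|I|^2)$. Therefore

$$\sum_{I\in\mathcal D}|I|^{2\beta+2}\le C/N. \tag{16}$$

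If $\beta p\ge2\beta+1$, then $\rho^p\le(C/N)^{(\beta p+1)/(2\beta+2)}$. Otherwise Jensen's inequality with weights $|I|$ gives $\rho^p\le(C/N)^{\beta p/(2\beta+1)}$.

(b) Delete the jumps of $Y$. By (16), every $I\in\mathcal D$ has a dyadic parent $I'$, and $\kappa(I')<|I'|^\beta$ by maximality. Let $q_0,\dots,q_k$ be the orthonormal polynomials in $L_2(I',N\,dx/v)$. On $I$ put

$$\hat f=\sum_{i=0}^kq_i\int_{I'}\frac{Nq_i}{v}\,dY.$$

The coefficients are normal with variance $K$, and $\sup_{I'}|q_i|\le|I'|^\beta$.

The mean of this estimator is the projection $q$ of $f$ on the polynomials. The function $f-q$ is orthogonal to all polynomials of degree at most $k$ with respect to a positive weight, so it has at least $k+1$ zeros in $I'$. By Rolle's theorem, each of its derivatives of order at most $k$ has a zero there. Hence $|f-q|\le L|I'|^\beta$. Integration over $I$ and summation prove (b).

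(c) Fix a nonzero smooth function $\chi$ supported in $(0,1)$ and orthogonal to the polynomials of degree at most $k$. Let $\chi_I$ be $\chi$ transferred to $I$ by an affine change of variable. For $I\in\mathcal D$ choose a polynomial $q_I$ of degree at most $k$ with $\sup_I|q_I|=|I|^\beta$ and $N\int_Iq_I^2/v\,dx\le1$. Let $\mathcal F$ consist of the functions

$$f_\omega=1+c_1\sum_{I\in\mathcal D}\omega_Iq_I\chi_I,\qquad\omega_I\in\{0,1\}.$$

The summands have disjoint supports and zero integrals. For $i\le k+1$, the derivative of order $i$ of $q_I\chi_I$ is at most $C|I|^{\beta-i}$. Thus $\mathcal F\subset\mathcal H(\beta,L)$ for small $c_1$, and (16) gives the uniform bound. Also $\|q_I\chi_I\|_p^p\ge c|I|^{\beta p+1}$.

Changing one $\omega_I$ gives Kullback divergence at most $Cc_1^2N\int_Iq_I^2/v\,dx\le Cc_1^2$. The same bound holds for the whole observation in $\mathcal G(S^y/2)$. To see this, pass to the vector process as in Lemma 2.3(b), and use $(S_J^{-1})_{11}\le1/(\eta\lambda(S_J)_{11})$, which follows from (13). Choose $c_1$ so that these divergences are at most $1/2$.

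We finish by Assouad's argument [15, Chapter 2]. Let $\omega$ be uniform, and let $\hat\omega_I$ indicate which of the two possible restrictions to $I$ is nearer to $\tilde f$ in $L_p(I)$. By Pinsker's inequality, $\mathsf P\{\hat\omega_I\ne\omega_I\}\ge1/4$. The variable

$$X=\sum_{I\in\mathcal D}|I|^{\beta p+1}\mathbb 1\{\hat\omega_I\ne\omega_I\}$$

lies in $[0,\rho^p]$ and has mean at least $\rho^p/4$. Hence $\mathsf P\{X\ge\rho^p/8\}\ge1/7$. Finally, $\|\tilde f-f_\omega\|_p^p\ge cX$. $\square$

*Proof of Theorem 4.1.* Define $\hat f$ by applying Theorem 2.1 with $\varepsilon=1/2$, followed by the estimator of Lemma 4.1(b) with $K=1$. The lemma applies to both $S^*$ and $S^y$ by (3) and (5). By Markov's inequality, the upper bound will follow once we show that $\rho(S^*)\le C\rho(S^y)$.

Since $f$ is bounded and $y_J^1=|J|$, we have $|\mathbf P(J)|\le C|y_J|$. By (5) and (13), $S^*_{11}(J)\le KS^y_{11}(J)$ for all cells of the profile, where $K$ is a constant. The scalar form of Lemma 2.3(c) and Lemma 4.1(b) now give an estimator, based on the process $Y$ of $\mathcal G(S^*)$, whose error exceeds $u\rho(S^y)$ with probability at most $C(u^{-p}+\Delta_N)$. For a large constant $u$ this is less than $1/7$. Lemma 4.1(c) then forces $c\rho(S^*)\le u\rho(S^y)$.

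For the lower bound, take the set $\mathcal F$ of Lemma 4.1(c) for $S^y$. It satisfies (14) for large $N$. Apply Theorem 3.1 with the loss $\mathbb 1\{\|d-f\|_p\ge c\rho(S^y)\}$. $\square$

*Proof of Theorem 4.2.* The upper bound for the same $\hat f$ follows from Theorem 2.1 and Lemma 4.1(a), (b).

For the lower bound, use equal dyadic cells of length between $H/2$ and $H$, and put $y_J^1=|J|$. If $y_J=|J|\mathbf 1$, then $v\ge\eta$. All intervals of $\mathcal D$ then have length at least $cN^{-1/(2\beta+1)}$, so $\rho(S^y)\ge cN^{-\beta/(2\beta+1)}$.

Next let $l$ be the largest number of the form $2^{-i}$ with $l^{2\beta+2}\le\eta/N$, and put $y_J^m=|J\cap[0,l]|/l$ for $m\ge2$. Then $v\ge\eta/l$ on $[0,l]$, and so $\kappa([0,l])\ge\sqrt{\eta/N}/l\ge l^\beta$. Hence $\rho(S^y)\ge l^{\beta+1/p}$. Apply Theorem 4.1 to these two profiles. $\square$

## 5. An example

Let $M=2$ and let $N$ be even. Suppose that half of the observations have concentrations $(2/3,1/3)$ and the others have $(1/3,2/3)$. The optimal weights for the first component equal $4$ on the first half and $-2$ on the second, so

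$$\Sigma(y)_{11}=6y^1+4y^2.$$

Take $f$ close to the uniform density and use the cells from the proof of Theorem 4.2. The variance density $v$ of the process $Y$ in the Gaussian experiment of Theorem 3.1 is then as follows.

| Second component | Variance density $v$ |
|---|---|
| Uniform on $[0,1]$ | $10$ |
| Unit mass at $0$, with $\{0\}$ as a separate cell | $6$ |
| Uniform on $[0,l]$, with $l$ as above | $6+4/l$ on $[0,l]$, and $6$ elsewhere |

A point mass has no bound $C_\infty$, yet it produces less noise than the uniform density. A narrow peak of positive width is what makes the rate worse for $p>2+1/\beta$. The same randomization treats all three cases.

## 6. Concluding remarks

Under (2), arbitrary unknown components can be removed from a mixture when the density of interest has smoothness greater than $1/2$. What remains is a Gaussian experiment with a covariance computed from the sample. If (12) also holds, this covariance is locally optimal, up to a factor arbitrarily close to one, for all bounded losses.

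We have not treated smoothness at most $1/2$, multivariate observations, or nearly degenerate Gram matrices. The risk bounds concern bounded losses and convergence in probability, so they do not contain the moment bounds of [13]. The estimator of Section 4 adapts to the other components but uses $\beta$. For bounded components, Corollary 2.1 also transfers the white noise procedures that adapt to smoothness.
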